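# Near-Optimal Policies for Target Localization with Window-Dependent Cost and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown interval is to be located by asking noisy questions of the form "does this window contain it?", with the aim of minimizing posterior entropy plus cost. Sznitman et al. (2013) proved that the greedy policy is Bayes-optimal when cost and noise do not depend on the window. We let both depend on it. We assume that answers are uniformly informative, that enlarging a window worsens a question at a bounded rate, and that the largest window is worth its cost. We then determine the optimal value up to a constant independent of the horizon and of the prior density, and attain it to that accuracy with a simple policy. The constant vanishes in the original model. Every greedy policy also has bounded regret if, in addition, the last two assumptions hold strictly, the prior density is bounded, and the capacity-achieving probability of "yes" is at most 1/2. This covers symmetric noise. The threshold 1/2 is sharp: arbitrarily close above it, an arbitrarily small cost per unit length can give every greedy policy linear regret.

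## 1. Introduction

We consider the search for an interval-shaped object with an imperfect classifier, which reports whether a chosen window contains the object. Sznitman et al. (2013) introduced this problem to speed up electron microscopy. Their questions come in several types, each with its own cost and noise, and the objective is the expected final entropy plus a multiple of the total cost. Their main theorem says that the greedy policy is optimal, and that each question lowers the objective by the same amount $G^*$.

That theorem requires a question to have the same cost and noise on every window. In a microscope, however, a longer window takes longer to scan, and it may dilute the signal. Once this is modeled, each question affects how cheaply the later ones can be asked, and the backward induction behind the theorem no longer applies.

In this paper, cost and noise depend on the window as well as on the type. Let $\gamma(w)$ be the best capacity minus weighted cost available on the window $w$. Throughout, we assume that answers are uniformly informative, that information minus cost is monotone and Lipschitz in the window, and that the largest window is worth its cost. We prove three results.

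1. For every prior density of finite entropy, the optimal value after $N$ questions is $H(p_0)-N\,E\gamma(X)$, where $X$ is the target, up to an error proportional to the Lipschitz constant and independent of $N$. A policy that asks its questions in pairs attains this accuracy. Setting the Lipschitz constant to zero recovers the theorem of Sznitman et al. (Theorem 4.4).
2. Suppose that the prior density is bounded, that smaller windows are better at a positive rate, and that the largest window is strictly worth its cost. If all capacities are attained at a "yes" probability of at most $1/2$, every greedy policy locates both endpoints at a geometric rate and has bounded regret (Theorem 5.5).
3. The number $1/2$ cannot be increased, and bounded regret cannot be improved to exact optimality (Theorem 6.1).

Sec. 2 reviews earlier work and Sec. 3 states the model. Secs. 4, 5 and 6 prove the three results, and Sec. 7 concludes.

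## 2. Related Literature

Probabilistic bisection goes back to Horstein (1963). Its geometric convergence was proved by Burnashev & Zigangirov (1974) for a discretized version and by Waeber et al. (2013) for the continuous one. Jedynak et al. (2012) proved its optimality for entropy loss, and observed that in two dimensions a small entropy need not localize both coordinates. Exact optimality of greedy policies was then extended to intervals and costs (Sznitman et al., 2013), to several players (Tsiligkaridis et al., 2014), and to several sensors with costly precision modes (Ding & Castañón, 2015). These are the results closest to ours. In all of them, cost and noise are independent of the queried region. Ding & Castañón list the independence of noise from region size among the features on which their solution relies.

A second line of work allows size-dependent noise for a point target. Kaspi et al. (2018) and Chiu & Javidi (2020) give policies whose search time is optimal to first order. Zhou & Hero (2021) give an achievable resolution with a logarithmic remainder. Their criteria differ from ours, and we do not subsume their results. For the entropy and cost criterion we obtain upper and lower bounds that differ by a constant, with a leading term that depends on the unknown size of the target.

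Kujala (2015) proves asymptotic optimality of greedy information gathering with observation costs in smooth parametric models. Containment questions have discontinuous likelihoods, and Sec. 6 shows that greedy policies can then fail even to first order. To our knowledge, neither this failure nor the threshold that governs it has been identified before.

## 3. Formulation and Objective

We encode an interval $[a,b]\subset[0,1]$ as the point $w=(1-a,b)$ of
$$\Delta=\{w\in[0,1]^2: w_1+w_2\ge1\},$$
and call $w_1,w_2$ its *edges*. Inclusion of intervals becomes the coordinatewise order. We write $|\cdot|$ for the $\ell^1$ norm of a vector and for the size of a set. Logarithms are in base 2.

The target $X\in\Delta$ has a density $p_0$ with finite differential entropy $H(p_0)$. A question is a window $w\in\Delta$ together with a type $k$ from a finite set. It costs $W(w,k)$, and its true answer is $Z=1\{X\le w\}$. Given $X$ and the past, the observed answer $Y$ has density $f_Z^{w,k}$ with respect to a fixed measure. We usually drop the superscripts, and we put $f_u=uf_1+(1-u)f_0$.

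At time $n\geq0$, a policy chooses $(w_n,k_n)$ from the history $B_n$ and observes $Y_{n+1}$. Randomized policies are covered by conditioning on their random seed. Let $p_n$ denote the posterior density and the corresponding measure, and let $E_n$ denote expectation given $B_n$. The *mass* of $w$ is $F_n(w)=p_n(X\le w)$, and $u_n=F_n(w_n)$. Bayes' rule reads
$$p_{n+1}(y)=p_n(y)\,\frac{f_{1\{y\le w_n\}}(Y_{n+1})}{f_{u_n}(Y_{n+1})}.\tag{1}$$
Since $F_n$ is continuous, a window can be shrunk to any smaller mass.

Let $\varphi(u,w,k)$ be the mutual information between $Z$ and $Y$ when $P(Z=1)=u$. For a fixed $\lambda\ge0$, define the gain
$$G(u,w,k)=\varphi(u,w,k)-\lambda W(w,k),$$
and put
$$\gamma(w)=\max_{u,k}G(u,w,k),\qquad \gamma_0=\max_{w,k}\{-\lambda W(w,k)\}.$$
We assume that there are constants $\tau>0$, $L\ge\mu\ge0$ and $\kappa\ge0$ with the following properties.

- **(A1)** The total variation distance between $f_0^{w,k}$ and $f_1^{w,k}$ is always at least $\tau$.
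- **(A2)** If $w'\le w$, then $\mu|w-w'|\le G(u,w',k)-G(u,w,k)\le L|w-w'|$ for all $u,k$.
- **(A3)** $\gamma((1,1))\ge\gamma_0+\kappa$.

Comparing two windows with their coordinatewise maximum shows that $G$ and $\gamma$ are $L$-Lipschitz in $w$. Assumption (A3) says that using the largest window at capacity is at least as good as paying the minimum cost and learning nothing.

The model of Sznitman et al., with uninformative types excluded, has $L=0$ and satisfies (A3) automatically. Another example has cost $W_k\cdot(b-a)$ with $W_k>0$, and Gaussian answers of unit variance whose means differ by a smooth, positive, nonincreasing function of $b-a$. It satisfies (A1)–(A3) with $\mu,\kappa>0$ for all small $\lambda>0$.

**Objective.** With $T_N=\sum_{n<N}W(w_n,k_n)$, the optimal value is
$$V_N=\inf_\pi E^\pi[H(p_N)+\lambda T_N].$$
The *regret* of a policy is the excess of its objective over $V_N$. Expected entropy reduction is mutual information, so, as in Lemma 4.1 of Sznitman et al.,
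$$E^\pi[H(p_N)+\lambda T_N]=H(p_0)-\Gamma_N,\qquad \Gamma_N=\sum_{n<N}E^\pi G(u_n,w_n,k_n).\tag{2}$$
A policy is *greedy* if it always maximizes $G(F_n(w),w,k)$.

We record two facts about a single question. The range of $u^*$ below is due to Majani & Rumsey (1991). We include a proof for general answer spaces.

**Lemma 3.1.** *(i) The function $u\mapsto\varphi(u,w,k)$ satisfies $0<-\varphi''(u)\le\log e/(u(1-u))$. Its maximizer $u^*(w,k)$ lies in $[1/e,1-1/e]$.*

*(ii) Let $\Omega=\{f_0>f_1\}$, $\delta=f_0(\Omega)-f_1(\Omega)\ge\tau$ and $\xi=(f_0(\Omega)-1_\Omega(Y))/\delta$. For every $v\in[0,1]$ we have $|\xi-v|\le1/\tau$, and $E\xi=v$ when $Y\sim f_v$.*

*Proof.* Put $\psi(t)=-\varphi''(t)=\log e\int(f_1-f_0)^2/f_t$. The posterior probability of $Z=1$ has variance $t^2(1-t)^2\int(f_1-f_0)^2/f_t$. This is at most $t(1-t)$, which gives the bound on $\psi$. Since $t\psi(t)$ is nondecreasing and $\varphi(0)=\varphi(1)=0$,
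$$\varphi'(u)=\int_u^1(1-t)\psi(t)\,dt-\int_0^ut\psi(t)\,dt\ \ge\ u\psi(u)\big(\ln(1/u)-1\big).$$
Thus $u^*\ge1/e$, and the other bound follows by symmetry. Part (ii) follows from $\xi-v=(f_v(\Omega)-1_\Omega(Y))/\delta$. □

## 4. Optimal Value and Paired Policy

We first bound the gain of every policy, and then construct a policy that nearly meets the bound. Both arguments integrate entropy over scales, in the manner of Dudley (1967). They use
$$\int_0^1\log\lceil s/t\rceil\,dt\le\int_0^s\log(2s/t)\,dt\le2.5\,s\qquad(s>0).\tag{3}$$
We write $\mathcal I_n$ for mutual information given the observed history $B_n$.

**Lemma 4.1.** *Under (A1)–(A3), for any law of $X$ on $\Delta$, with or without a density, every policy satisfies*
$$\Gamma_N\le N\,E\gamma(X)+5L/\tau^2.$$

*Proof.* If $L=0$, then $\gamma$ is constant and the claim is clear. Otherwise, the range of $\gamma$ lies in an interval of length $L$. For $t\in(0,1]$, divide this interval into $\lceil 2L/(t\tau^2)\rceil$ pieces of length at most $t\tau^2/2$. Let $Q_t$ be the piece containing $\gamma(X)$.

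Fix the history, with next question $(w,k)$ and answer $Y$. Let $\bar\varphi=\max_u\varphi(u,w,k)$. Pinsker's inequality at $u=1/2$ gives $\bar\varphi\ge\tau^2/2$. Define
$$D=\bar\varphi-\lambda W(w,k)-\gamma(X).$$
We have $D\le\bar\varphi$, because $\gamma(X)\ge\gamma_0$. On $\{Z=1\}$ we have $D\le0$, because $\gamma(X)\ge\gamma(w)$ there.

If $Z=1$ has positive probability on a piece, then $D\le t\bar\varphi$ throughout that piece. On every other piece, $Y$ is independent of $X$. The chain rule therefore gives
$$\varphi(u_n,w,k)=\mathcal I_n(Q_t;Y)+\mathcal I_n(X;Y\mid Q_t)\le\mathcal I_n(Q_t;Y)+\bar\varphi-\bar\varphi\,p_n(D>t\bar\varphi).$$
Since $D\le\bar\varphi$, we have $\int_0^1\bar\varphi\,p_n(D>t\bar\varphi)\,dt=E_nD_+\ge E_nD$. Integrating over $t$ yields
$$G(u_n,w,k)\le E_n\gamma(X)+\int_0^1\mathcal I_n(Q_t;Y)\,dt.$$
Finally, $\sum_nE\,\mathcal I_n(Q_t;Y_{n+1})\le\log\lceil2L/(t\tau^2)\rceil$, and (3) completes the proof. □

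To meet this bound, a policy must learn both edges without wasting information. The following policy does so and does not need to know $N$.

**Paired policy.** At each even time $n$, plan two questions as follows.

1. Let $\bar x=E_nX$, and let $(u,k)$ maximize $G(u,\bar x,k)$.
2. Call coordinate 1 *active* if 4 divides $n$, and coordinate 2 otherwise. For both questions, fix the other edge at a $14/15$ quantile of its coordinate under $p_n$.
3. Ask both questions with type $k$, choosing the active edges so that $F_n(w_n)=u$ and $F_{n+1}(w_{n+1})=u$.

By (1) and Lemma 3.1, $p_{n+1}\le e\,p_n$. The fixed edge therefore excludes mass at most $e/15<1-u$ at both times, so step 3 is feasible.

We measure the spread of the posterior by
$$\sigma_{n,i}=\min_cE_n|X_i-c|,\qquad\sigma_n=\sigma_{n,1}+\sigma_{n,2}\le1.$$
Note that $E\sigma_{n,i}$ is nonincreasing in $n$, and that $E_n|X-\bar x|\le2\sigma_n$.

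**Lemma 4.2.** *Each question of a pair planned from $p_n$ has gain at least $E_n\gamma(X)-32L\sigma_n$.*

*Proof.* When a question is asked, the active coordinate lies below its edge with posterior probability at least $1/e$, and above it with probability at least $1/e-e/15$. Under $p_n$, both probabilities are therefore at least $e^{-2}-1/15>1/15$. The fixed edge also has $p_n$-probability at least $1/15$ on each side. Markov's inequality gives $|w-\bar x|\le15E_n|X-\bar x|\le30\sigma_n$. Hence
$$G(u,w,k)\ge\gamma(\bar x)-30L\sigma_n\ge E_n\gamma(X)-32L\sigma_n.\qquad\square$$

**Lemma 4.3.** *Under the paired policy, $\sum_{n\text{ even}}E\sigma_n\le1401/\tau^4$.*

*Proof.* Condition on $B_n$, with $n$ even and coordinate $i$ active. Let $c,c'$ be the two active edges, $Z,Z'$ the true answers, $Y,Y'$ the observed answers, and $\xi,\xi'$ their statistics from Lemma 3.1. Let $\Omega$ and $\delta$ refer to the first question. Define
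$$\Psi=1_\Omega(Y)(u-\xi')+s(\xi-u),\qquad s=uf_0(\Omega)+(1-u)f_1(\Omega).$$
Then $E_n\Psi=0$ and $|\Psi|\le2/\tau$.

Let $S\subset\{X_i\le c\}$ be an event determined by $X$, and put $v=p_n(Z=1\mid S)$. If $Y\in\Omega$, the mass of the first window falls below $u$. Then $c'>c$, and so $Z'=Z$ on $S$. It follows that
$$E_n[\Psi\mid S]=u(1-v)f_0(\Omega)-(1-u)vf_1(\Omega)+s(v-u)=u(1-u)\delta\ge\tau/5.$$
Conditioning on $S$ thus moves the law of $(Y,Y')$ by at least $\tau^2/10$ in $L^1$. The same holds if $S\subset\{X_i>c\}$, since the mean of $\xi-u$ then moves from $0$ to $-u$. In either case, Pinsker's inequality bounds the divergence of the conditional law from the unconditional one below by $\tau^4/140$.

Divide $[0,1]$ into $\lceil1/t\rceil$ equal pieces, and now let $Q_t$ be the piece containing $X_i$. The last bound applies to every piece not containing $c$. Thus
$$p_n(|X_i-c|>t)\le140\,\tau^{-4}\,\mathcal I_n(Q_t;Y,Y').$$
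Integrate over $t$, take expectations, and sum over the pairs in which $i$ is active. By the chain rule and (3), these pairs contribute at most $350/\tau^4$ to $\sum E\sigma_{n,i}$. By monotonicity, the other pairs contribute at most $350/\tau^4+1/2$. Adding the two coordinates proves the claim. □

**Theorem 4.4.** *Assume (A1)–(A3). For every prior density of finite entropy and every $N$,*
$$-\frac{5L}{\tau^2}\ \le\ V_N-\big(H(p_0)-N\,E\gamma(X)\big)\ \le\ \frac{9\cdot10^4\,L}{\tau^4}.$$
*The objective of the paired policy obeys the same upper bound, so its regret is at most $10^5L/\tau^4$.*

*Proof.* The lower bound follows from (2) and Lemma 4.1. For the paired policy, Lemmas 4.2 and 4.3 give $\Gamma_N\ge N\,E\gamma(X)-64\cdot1401\,L/\tau^4$. □

When $L=0$, the function $\gamma$ is a constant $G^*$, and we obtain $V_N=H(p_0)-NG^*$. Every greedy question then gains exactly $G^*$, so every greedy policy is optimal. This is Theorem 4.2 of Sznitman et al.

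## 5. Bounded Regret of the Greedy Policy

A greedy policy makes no deliberate effort to learn both edges. In this section we show that it learns them nonetheless, under one more assumption.

- **(A4)** $\mu>0$, $\kappa>0$, $p_0\le M$ for some $M<\infty$, and $u^*(w,k)\le1/2$ for all $w,k$.

Symmetric channels, including equal-variance Gaussian ones, have $u^*=1/2$. Throughout the section, (A1)–(A4) hold, the policy is greedy, and constants depend only on $\tau,L,\mu,\kappa,M$ unless indicated otherwise.

The plan is as follows. If the posterior fails to concentrate near a point, it must concentrate on two thin arms along the sides of the queried quadrant. The corner where the arms meet carries little mass. One arm then holds nearly half the mass and fits in a smaller window, which a greedy policy would have preferred.

**Lemma 5.1.** *There is a constant $\eta>0$ such that $\varphi(u_n,w_n,k_n)\ge\kappa$ and $\eta\le u_n\le1/2$ for all $n$.*

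*Proof.* Take $(u,k)$ attaining $\gamma((1,1))$, and shrink the largest window to mass $u$. By (A2) and (A3), this question gains at least $\gamma_0+\kappa$. So does the greedy question, whose information is therefore at least $\kappa$. The binary entropy of $u_n$ is then at least $\kappa$, which gives $\eta$. If $u_n>u^*(w_n,k_n)$, shrinking $w_n$ to mass $u^*(w_n,k_n)$ would strictly increase the gain. Hence $u_n\le1/2$. □

### 5.1. Typical points

Put $Z_l(y)=1\{y\le w_l\}$. Put $u_l(S)=p_l(Z_l=1\mid S)$, with $u_l(S)=u_l$ if $p_l(S)=0$. Define
$$I_j=\sum_{l<j}\varphi(u_l,w_l,k_l),\qquad\iota_l(y)=\log\frac{f_{Z_l(y)}(Y_{l+1})}{f_{u_l}(Y_{l+1})},\qquad\Lambda_j=\sum_{l<j}\iota_l.$$
The increments of $I_j$ lie in $[\kappa,1]$. Also, $\iota_l\le\log(1/\eta)$ and $p_j=p_02^{\Lambda_j}$.

Subintervals of the coordinate axes are taken open on the left and closed on the right. An edge *cuts* an interval if it lies in its interior.

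The edges used before time $j$ partition $(0,1]^2$ into a grid, and $\Lambda_j$ is constant on each cell. Let $U_j(y)\times V_j(y)$ be the cell containing $y$, and set
$$\alpha_j(y)=-\log|U_j(y)|,\qquad\beta_j(y)=-\log|V_j(y)|.$$
Both are nonnegative and nondecreasing in $j$.

Let $b_g(t)$ be the dyadic interval of length $2^{-g}$ containing $t$. Let $\mathcal S_{j,g}$ be the family of rectangles whose endpoints in each coordinate are multiples of $2^{-g}$ or edges used in that coordinate before time $j$.

Fix integers $n$ and $r\ge1$, and put $\epsilon=1/r$. A point $y$ is *$r$-typical at time $i\le n$* if the following statements hold for all integers $0\le m\le j\le i$, $0\le g\le n$ and $1\le K\le r$, and also with the two coordinates exchanged. Here $C_0$ is a constant, and $\operatorname{Cov}_l$ is covariance under $p_l$.

- **(T1)** Every $S\in\mathcal S_{m,g}$ satisfies
$$p_j(S)\le2^{8g+\epsilon n}\,p_m(S)\exp\Big(-\tau^2\sum_{m\le l<j}(u_l(S)-u_l)^2\Big).$$
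- **(T2)** Every $S\in\mathcal S_{j,g}$ containing $y$ satisfies $p_j(S)\ge2^{-2g-\epsilon n}$.
- **(T3)** Both $\Lambda_j(y)$ and $\alpha_j(y)+\beta_j(y)$ are within $\epsilon n$ of $I_j$. Every set $D$ of times before $j$ satisfies $\sum_{l\in D}\iota_l(y)\ge-\log\binom n{|D|}-\epsilon n$.
- **(T4)** The distances from $y_2$ to $w_{j,2}$ and to the endpoints of $V_j(y)$ are at least $2^{-\epsilon n}|V_j(y)|$.
- **(T5)** $\beta_j(y)\le g+\#\{l<j:w_{l,2}\text{ cuts }b_g(y_2)\}+\epsilon n$.
- **(T6)** At most $C_0n/\sqrt K$ times $l\le j-K$ satisfy $Z_l(y)=\dots=Z_{l+K-1}(y)$.
- **(T7)** With $A=(0,1]\times b_g(y_2)$,
$$\sum_{l'<j}\ \sum_{l'\le l<\min(l'+K,j)}\operatorname{Cov}_l(Z_{l'},Z_l\mid A)^2\le C_0n.$$

This property depends only on $y$ and $B_i$. It implies typicality at all earlier times.

**Lemma 5.2.** *The constant $C_0$ can be chosen so that the following holds. For each $r$ there are $c_r>0$ and $n_r$, depending only on $r,\tau,\kappa,M$, such that for $n\ge n_r$ and $i\le n$,*
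$$P(X\text{ is not }r\text{-typical at time }i)\le2^{-c_rn}.$$

*Proof.* There are polynomially many choices of $m,j,g,K$, so we fix them. Let $\tilde P$ be the law obtained by running the same decision rules with $X$ uniform on $(0,1]^2$. Then $P\le M\tilde P$. Under $\tilde P$, given $B_j$ and its cell, $X$ is uniform on that cell.

*(T1).* We have $p_{l+1}(S)/p_l(S)=f_{u_l(S)}/f_{u_l}$, evaluated at $Y_{l+1}$. The standard bound of Hellinger affinity by total variation gives $\int\sqrt{f_vf_u}\le\exp(-\tau^2(v-u)^2/2)$. Hence
$$\sqrt{p_j(S)}\,\exp\Big(\frac{\tau^2}2\sum_{m\le l<j}(u_l(S)-u_l)^2\Big),\qquad j\ge m,$$
is a supermartingale. Apply Markov's inequality given $B_m$, and take a union over the at most $(n+2)^42^{4g}$ rectangles.

*(T2).* The rectangles are unions of atoms of one partition, which has at most $(n+1)^22^{2g}$ atoms. The atoms of mass below $2^{-2g-\epsilon n}$ have total mass at most $(n+1)^22^{-\epsilon n}$.

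*(T3).* Let $\xi_l$ be the statistic of Lemma 3.1 for $Y_{l+1}$, and write $Z_l=Z_l(X)$. Then
$$Z_l-u_l=(\xi_l-u_l)-(\xi_l-Z_l).\tag{4}$$
The two terms on the right are bounded by $1/\tau$. They are martingale differences for the filtrations $\sigma(B_l)$ and $\sigma(X,B_l)$, respectively.

For $a\in\{0,1\}$, let $d_{l,a}\in[0,\log(1/\eta)]$ be the divergence of $f_a$ from $f_{u_l}$. Then
$$\Lambda_j(X)-I_j=\sum_{l<j}\big(\iota_l(X)-d_{l,Z_l}\big)+\sum_{l<j}(d_{l,1}-d_{l,0})(Z_l-u_l).$$
The first sum is a martingale for $\sigma(X,B_l)$, and $E[2^{|\iota_l(X)|}\mid X,B_l]\le1+1/\eta$. By (4), the second sum is a difference of two martingales with bounded increments. Chernoff bounds show that a deviation linear in $n$ has exponentially small probability.

Next, let $J$ be the cell of $X$ at time $j$, and put $\varrho=p_0(J)/|J|\le M$. Then
$$p_j(J)=\varrho\,2^{\Lambda_j(X)-\alpha_j(X)-\beta_j(X)}.$$
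The variable $\varrho$ is the density of $P$ with respect to $\tilde P$ on $\sigma(B_j,J)$, so $P(\varrho<t)\le t$. Together with $p_j(J)\le1$ and (T2), used with a smaller $\epsilon$, this gives the claim on $\alpha_j+\beta_j$.

Finally, $E\,2^{-\sum_{l\in D}\iota_l(X)}\le1$ for every fixed $D$. Markov's inequality and a union over $D$ give the last claim.

*(T4).* By conditional uniformity, this fails with $\tilde P$-probability at most $4\cdot2^{-\epsilon n}$.

*(T5).* Let $V'_l=V_l(X)\cap b_g(X_2)$, and let $N_l$ count the cuts of $b_g(X_2)$ before time $l$. Under $\tilde P$, given $(B_l,U_l(X),V_l')$, the variable $X_2$ is uniform on $V'_l$. A cut of $V_l'$ therefore doubles $1/|V_l'|$ in expectation. Thus $2^{-N_l}/|V'_l|$ is a supermartingale starting at $2^g$, and Markov's inequality applies.

For the last two properties we use a block form of Azuma's inequality. Suppose that the variables $\zeta_l$ are uniformly bounded, that $\zeta_l$ is $\mathcal G_{l+K}$-measurable, and that $E[\zeta_l\mid\mathcal G_l]\le b$. Then $\sum_{l<n}\zeta_l\le(b+1)n$ except with exponentially small probability. This follows by treating each residue class modulo $K$ separately.

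*(T6).* For either term on the right of (4), the absolute value of a sum over $K$ consecutive times has conditional mean at most $\sqrt K/\tau$. The block inequality gives
$$\sum_{l<n}\Big|\sum_{l'=l}^{l+K-1}(Z_{l'}-u_{l'})\Big|\le2\big(\sqrt K/\tau+1\big)n.$$
Each constant run contributes at least $\eta K$ to the left side.

*(T7).* Use the filtration $\mathcal G_l=\sigma(B_l,b_g(X_2))$. For $l\ge l'$, the process $s_l=P(Z_{l'}=1\mid\mathcal G_l)$ is a martingale in $[0,1]$. Bayes' rule gives
$$s_{l+1}-s_l=\operatorname{Cov}_l(Z_{l'},Z_l\mid A)\,\frac{f_1-f_0}{f_{u_l(A)}}(Y_{l+1}).$$
The conditional mean of $|s_{l+1}-s_l|$ is thus at least $2\tau$ times the absolute covariance. The expected sum of squared increments is at most $1/4$. So, given $\mathcal G_{l'}$, the sum of $K$ consecutive squared covariances has mean at most $1/(16\tau^2)$. The block inequality finishes the proof. □

### 5.2. Two arms and their corner

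We now consider sequences of problems, histories, times and points, indexed by $n\to\infty$ along some subsequence. We suppress the index. A point is *typical at time $i$* if it is $r$-typical at time $i$ with $r\to\infty$.

Suppose that $y$ is typical at time $i$, that $g=o(n)$, and that $y\in S\in\mathcal S_{m,g}$ with $m\le i$. Then (T1) and (T2) give $\sum_{m\le l<i}(u_l(S)-u_l)^2=o(n)$. Consequently, uniformly over all but $o(n)$ times $l\in[m,i)$,
$$u_l(S)=u_l+o(1)\qquad\text{and}\qquad\eta/2\le u_l(S)\le3/4.\tag{5}$$

**Lemma 5.3.** *Let $x$ be typical at time $i$, with $\beta_i(x)=o(n)$. Then:*

*(i) $\alpha_j(x)=I_j+o(n)$ uniformly in $j\le i$.*

*(ii) There is $g=o(n)$ with $b_g(x_2)\subset V_i(x)$.*

*(iii) For any $m\le i$, at all but $o(n)$ times $l\in[m,i)$, the edge $w_{l,1}$ cuts $U_m(x)$ and*
$$F_l\big((\sup U_m(x),w_{l,2})\big)\ge u_l+2^{-o(n)}.$$

*The same statements hold with the coordinates exchanged.*

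*Proof.* Parts (i) and (ii) follow from (T3) and (T4). For (iii), apply (5) to $S=U_m(x)\times b_g(x_2)$. By (ii), $w_{l,2}$ does not cut $b_g(x_2)$. Since $u_l(S)>0$, it is at least $\sup b_g(x_2)$. Since $0<u_l(S)\le3/4$, the edge $w_{l,1}$ must cut $U_m(x)$. Raising it to $\sup U_m(x)$ adds mass at least $p_l(S)/4$, which is at least $2^{-o(n)}$ by (T2). □

**Lemma 5.4.** *Let $x$ and $x'$ be typical at time $i$, with $\beta_i(x)=o(n)$ and $\alpha_i(x')=o(n)$. Then, for any $m\le i$,*
$$p_m\big(U_m(x)\times V_m(x')\big)\le2^{-I_m+o(n)}.$$

*Proof.* We first show that $Z_j(x)=Z_j(x')$ for all but $o(n)$ times $j<i$.

Take $g=o(n)$ large enough for Lemma 5.3(ii) to apply to both points. Put $A=(0,1]\times b_g(x_2)$ and $A'=b_g(x_1')\times(0,1]$. The sets $\{Z_l=1\}\cap A$, $l<i$, are totally ordered by inclusion, and the same holds on $A'$. Call $l<i$ *good* if (5) holds for both $A$ and $A'$. All but $o(n)$ times are good.

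Fix integers $K,R\ge1$, and put $\zeta=(\eta/2)^R/2$. Consider a time $j$ such that $j,\dots,j+K+R$ are all good. This excludes only $o(n)$ times. Let
$$s_l=p_l(Z_j=1\mid A),\qquad s_l'=p_l(Z_j=1\mid A').$$
With $v=u_l(A)$ and the densities evaluated at $Y_{l+1}$, the ordering gives
$$s_{l+1}=\frac{f_1\min(s_l,v)+f_0\,(s_l-v)_+}{vf_1+(1-v)f_0}.$$
The same recursion holds for $s'_l$ with $v=u_l(A')$. Its right side is Lipschitz in $(s_l,v)\in[0,1]\times[\eta/2,3/4]$, uniformly in the answer. Since $s_j=u_j(A)$ and $s_j'=u_j(A')$, (5) gives $s_l-s_l'=o(1)$ uniformly for $j\le l<j+K$.

Now suppose that $Z_j(x)\ne Z_j(x')$. For large $n$, each $l\in[j,j+K)$ falls into one of three cases.

- *$s_l<\zeta$.* Then $s_l$ and $s'_l$ are both below $2\zeta$. A good step multiplies a conditional probability by at most $2/\eta$. Both therefore stay below $\eta/2$ at the times $l,\dots,l+R-1$. By the ordering and (5), each window at these times contains window $j$, on $A$ and on $A'$. Whichever of $x,x'$ has $Z_j=1$ thus has a run of $R$ ones starting at $l$.
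- *$s_l>1-\zeta$.* The same argument for complements gives one of $x,x'$ a run of $R$ zeros starting at $l$.
- *$\zeta\le s_l\le1-\zeta$.* Then $\operatorname{Cov}_l(Z_j,Z_l\mid A)=\min(s_l,v)\,(1-\max(s_l,v))\ge\zeta^2$.

Let $d$ be the number of such times $j$. There are $Kd$ pairs $(j,l)$, and each $l$ belongs to at most $K$ of them. By (T6) and (T7),
$$Kd\le2KC_0n/\sqrt R+C_0n/\zeta^4.$$
Letting $n\to\infty$, then $K\to\infty$, then $R\to\infty$ shows that the number of disagreements is $o(n)$.

Put $z=(x_1,x_2')$. At good times, $x_2\le w_{l,2}$ and $x_1'\le w_{l,1}$, so $Z_l(z)=Z_l(x)Z_l(x')$. Hence $D=\{l<m:Z_l(z)\ne Z_l(x)\}$ has size $o(n)$. By (T3),
$$\Lambda_m(z)\le\Lambda_m(x)-\sum_{l\in D}\iota_l(x)+|D|\log(1/\eta)\le I_m+o(n).$$
The rectangle $U_m(x)\times V_m(x')$ is the cell of $z$. Its area is $2^{-2I_m+o(n)}$ by Lemma 5.3(i), and $p_m\le M2^{\Lambda_m(z)}$ on it. □

### 5.3. Localization and regret

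**Theorem 5.5.** *Assume (A1)–(A4). There are $C<\infty$ and $c>0$, depending only on $\tau,L,\mu,\kappa,M$, such that every greedy policy satisfies $E\sigma_n\le C2^{-cn}$ for all $n$ and has regret at most $C$ at every horizon.*

*Proof.* Suppose that the bound on $E\sigma_n$ fails. Then there is a sequence of problems and greedy policies, with the same five constants, such that $E\sigma_n=2^{-o(n)}$ along a subsequence. The event $\mathcal E=\{\sigma_n\ge E\sigma_n/2\}$ has probability $2^{-o(n)}$.

*Step 1: choosing a history.* Let $a_{i,r}$ be the $p_i$-mass of the points that are not $r$-typical at time $i$. By Markov's inequality and a union bound, some history in $\mathcal E$ satisfies
$$a_{i,r}\le2^{r+1}(n+1)\,E[a_{i,r}]/P(\mathcal E)\qquad\text{for all }i\le n,\ r\ge1.$$
Fix such a history. By Lemma 5.2, $a_{i,r}$ is exponentially small for each fixed $r$, uniformly in $i$. Letting $r$ grow slowly enough, we obtain the following for any sequence of times $i\le n$ and of sets:
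$$\text{a set of }p_i\text{-mass }2^{-o(n)}\text{ contains a point typical at time }i.\tag{6}$$

*Step 2: the first arm.* Choose a point typical at time $n$. Its mean distance from $X$ is at least $\sigma_n$, and distances are at most 2. The points at distance at least $\sigma_n/2$ from it therefore have mass at least $\sigma_n/4$. By (6), one of them is also typical.

After passing to a subsequence and relabeling points and coordinates, we have points $x,\tilde x$, typical at time $n$, with $\tilde x_2-x_2\ge2^{-g}$ and $g=o(n)$. Apply (5) to $(0,1]\times b_g(\tilde x_2)$. At all but $o(n)$ times,
$$w_{l,2}>\inf b_g(\tilde x_2)\ge\sup b_g(x_2).$$
Thus $b_g(x_2)$ is cut only $o(n)$ times, and (T5) gives $\beta_n(x)=o(n)$.

*Step 3: the second arm.* Let $m_0=\lfloor n/2\rfloor$ and $d=|U_{m_0}(x)|=2^{-I_{m_0}+o(n)}$. By Lemma 5.3(iii), there is a time $i=m_0+o(n)$ at which $w^+=(\sup U_{m_0}(x),w_{i,2})$ satisfies
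$$|w^+-w_i|\le d,\qquad F_i(w^+)\ge u_i+2^{-o(n)}.$$
Put $w^-=w^+-(0,2Ld/\mu)$. We claim that $F_i(w^-)<u_i$. Otherwise $w^-$ is a window and can be shrunk to mass $u_i$. By (A2), the resulting question of type $k_i$ would gain at least $G(u_i,w_i,k_i)-Ld+2Ld$, contradicting greediness.

The strip $\{w_{i,2}-2Ld/\mu<y_2\le w_{i,2}\}$ therefore has $p_i$-mass at least $2^{-o(n)}$. By (6), it contains a point $x'$ typical at time $i$. By (T4), $|V_i(x')|\le2^{o(n)}d$, so $\beta_i(x')\ge I_i-o(n)$. By (T3), $\alpha_i(x')=o(n)$. Lemmas 5.3 and 5.4 now apply to $x$ and $x'$ at time $i$.

*Step 4: nearly all the mass lies on the arms.* Put
$$m_1=\lfloor n/4\rfloor,\qquad m_2=\lfloor\tau^2\eta^2n/8\rfloor,$$
$$U=U_{m_1}(x),\qquad V=V_{m_1}(x'),\qquad J=U_{m_2}(x)\times V_{m_2}(x').$$
At all but $o(n)$ times in $[m_1,i)$, the first edge cuts $U$ and the second cuts $V$. Fix such a time $l=i-o(n)$. At every such time, the true answer is constant on each of the rectangles
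$$\{y_1>\sup U\},\qquad\{y_2>\sup V\},\qquad\{y_1\le\inf U,\ y_2\le\inf V\}.$$
These belong to $\mathcal S_{m_1,0}$. By (T1), each has $p_l$-mass at most $\exp(-\tau^2\eta^2n/4+o(n))$. By (T1) and Lemma 5.4, $p_l(J)\le2^{-I_{m_2}+o(n)}$. Since $I_{m_2}\le m_2$, the total mass $h$ of these four sets satisfies
$$h\le2^{-I_{m_2}+o(n)}.$$

By (T4) and Lemma 5.3(i), there is $\rho=2^{-I_{m_2}-o(n)}$ such that
$$x_1\ge\inf U_{m_2}(x)+2\rho,\qquad x_2'\ge\inf V_{m_2}(x')+2\rho.$$
Also $|U|,|V|=2^{-I_{m_1}+o(n)}$. Since the increments of $I_j$ are at least $\kappa$,
$$|U|+|V|+h^2=o(\rho),\qquad h=o(1).\tag{7}$$

A point $y$ outside the four sets satisfies $y\le(\sup U,\sup V)$, and either $y_1\in U$ or $y_2\in V$. If $y_1\in U$, then $y\notin J$ forces
$$y_2\le\inf V_{m_2}(x')\le x_2'-2\rho\le w_{l,2}-\rho.$$
The other case is symmetric. Hence the two masses
$$F_l\big((\sup U,\ w_{l,2}-\rho)\big)\qquad\text{and}\qquad F_l\big((w_{l,1}-\rho,\ \sup V)\big)$$
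sum to at least $1-h$.

*Step 5: a better question.* One of these masses, say the first, is at least $1/2-h$. Let $u^*=u^*(w_l,k_l)$. Because $u^*\le1/2$, the corresponding window can be shrunk to a window $\hat w$ of mass $u^*-h$. Apply (A2) to compare both $\hat w$ and $w_l$ with $(\sup U,w_{l,2})$, and then apply Lemma 3.1(i):
$$
\begin{aligned}
G(u^*-h,\hat w,k_l)&\ge G(u^*-h,w_l,k_l)-L|U|+\mu\rho\\
&\ge G(u^*,w_l,k_l)-O(h^2)-L|U|+\mu\rho.
\end{aligned}
$$
By (7), for large $n$ this exceeds $G(u^*,w_l,k_l)\ge G(u_l,w_l,k_l)$, contradicting greediness. This proves the geometric bound on $E\sigma_n$.

Finally, the greedy question at time $n$ gains at least as much as the first question of a pair planned from $p_n$. By Lemma 4.2,
$$\Gamma_N\ge N\,E\gamma(X)-32L\sum_{n\ge0}E\sigma_n.$$
The series is bounded by a constant, so Lemma 4.1 bounds the regret. □

## 6. Sharpness of the Threshold

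We now give an example in which greedy policies never separate the two arms. The left and right endpoints of the target are independent and uniform on $[0,1/2]$ and $[1/2,1]$. There is one type of question, with weighted cost $\lambda W=\theta(b-a)$ and $\theta>0$. The classifier never misses: it answers "yes" when $Z=1$. When $Z=0$, it gives a false "yes" with probability $q\in[0,1)$.

Here $\tau=1-q$, $L=\mu=\theta$ and $M=4$. If $\theta<\varphi(u^*)$, then (A3) holds with $\kappa>0$. For $q=0$ we have $u^*=1/2$. For $q>0$, differentiating $\varphi$ gives the classical formula
$$u^*=1-\frac1{1-q+q^{-q/(1-q)}}.$$
Since $q^{-q/(1-q)}>e^q>1+q$, we have $u^*>1/2$. As $q$ ranges over $(0,1)$, $u^*$ takes every value in $(1/2,1-1/e)$. By Lemma 3.1, no channel has $u^*>1-1/e$.

**Theorem 6.1.** *In this example, suppose that either*

*(a) $0<q<1$ and $0<\theta<\varphi(u^*)-\varphi(1/2)$, or*

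*(b) $q=0$ and $0<\theta\le9^{-N}/100$.*

*Then every greedy policy has regret at least $\theta\big(N/6-10^5(1-q)^{-4}\big)$ at horizon $N$.*

*Proof.* Rescale each coordinate by $y\mapsto2y-1$. The target is then uniform on $[0,1]^2$, and a window of positive mass is a point $(s_1,s_2)\in[0,1]^2$ of length $(s_1+s_2)/2$. Call it a *square* if $s_1=s_2$. A greedy window, of mass $u$, satisfies $\varphi(u)\ge\varphi(u^*)-\theta$. We show by induction that the first $N$ greedy windows are squares.

In case (a), the last inequality forces $u>1/2$. After square questions, the posterior density is a function of $\max(y_1,y_2)$. By (1), this function vanishes up to some $v<1$, and it is a positive nonincreasing step function on $(v,1]$.

If $\min(s_1,s_2)\le v$, the window meets the support on only one side of the diagonal, so its mass is at most $1/2$. Thus a greedy window has $s_1,s_2>v$. Its mass has the form
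$$\sum_jc_j\big(\min(s_1,t_j)\min(s_2,t_j)-v^2\big),$$
where $c_j>0$, $t_j>v$, and one $t_j$ equals 1. If $s_1\ne s_2$, replacing both by their average strictly increases this mass. A strictly shorter square then has mass $u$, contradicting greediness.

In case (b), $\varphi$ is the binary entropy, so $|u-1/2|\le\sqrt\theta\le3^{-N}/10$. After $n<N$ greedy square questions, the posterior is uniform on a set $\{v<\max(y_1,y_2)\le t\}$ of area $t^2-v^2\ge3^{-n}$. A window with $\min(s_1,s_2)\le v$ has mass at most
$$\frac v{t+v}=\frac12-\frac{t^2-v^2}{2(t+v)^2}\le\frac12-\frac{3^{-n}}8,$$
and so is not greedy. An edge above $t$ could be lowered without losing mass. Thus $v<s_1,s_2\le t$, the mass is proportional to $s_1s_2-v^2$, and averaging again forces a square.

In both cases, the answers are exactly those generated by the square target whose side is the larger coordinate of the true target. Its expected length is $2/3$, whereas that of the true target is $1/2$. Lemma 4.1 needs no density, so we may apply it to the square target. It bounds the greedy gain by
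$$N\big(\varphi(u^*)-2\theta/3\big)+5\theta/\tau^2.$$
By Theorem 4.4, the paired policy gains at least
$$N\big(\varphi(u^*)-\theta/2\big)-9\cdot10^4\,\theta/\tau^4.$$
Subtracting gives the claim. □

Case (a) satisfies every hypothesis of Theorem 5.5 except $u^*\le1/2$, and its regret grows linearly in $N$. Case (b) satisfies all the hypotheses. Taking $N>6\cdot10^5$ in that case shows that greedy policies need not be exactly optimal, even without noise.

## 7. Conclusion

Under (A1)–(A3), the value formula of Sznitman et al. extends to window-dependent cost and noise. The gain $G^*$ is replaced by $E\gamma(X)$, with a bounded error that vanishes in the original model, and the paired policy attains this accuracy for every prior density of finite entropy. Greedy policies have bounded regret under (A4), but can have linear regret as soon as the capacity-achieving mass exceeds $1/2$.

We have not optimized the constants in Theorem 4.4, and those in Theorem 5.5 are not explicit. Our results do not cover noise that depends on the target other than through the true answer, or costs so high that (A3) fails.
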